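\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\poly}{\operatorname{poly}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Maximum Flow from a Preprocessed Prediction\\ in $\poly(\Delta,\log m)$ Time per Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show how to use a prediction to solve a maximum flow instance without reading the network. The prediction consists of integral capacities on an $m$-edge directed graph and a maximum flow for them. It is preprocessed once, in polynomial time. Given the list of mispredicted capacities of an actual instance, with $\ell_1$ error $\Delta$, we report the flow on any requested edge in $\poly(\Delta,\log m)$ time. With high probability all the answers form one exact maximum flow, even when the flow has to change on every edge. To our knowledge, such access was previously known only for a single edge failure in a unit-capacity graph. We can also list the changes that lead to a maximum flow closest to the predicted one, in $\poly(k,\eta,\log m)$ time, where $k$ is the number of mispredicted capacities and $\eta$ is the $\ell_1$ error of the predicted flow. For comparison, the algorithm of Polak and Zub, which needs no preprocessing, takes $O(m\eta)$ time. Our main tool is a structural theorem: the vertices of every unit-capacity directed graph can be ordered so that every routable demand of $\kappa$ units has a routing, with no extra congestion, that crosses each prefix of the order $O(\kappa\log^2 m)$ times.
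\end{abstract}

\section{Introduction}

The maximum flow problem asks how much can be sent from a source to a sink through a directed graph with capacitated edges, and along which edges to send it. In many of its uses the same network is solved over and over, with capacities that differ only a little between the runs.

Suppose that we know what a typical instance looks like, and that we have time to study it in advance. How much work is left when the actual instance arrives? Does that work have to grow with the size of the network, or only with the amount by which we guessed wrong?

Such questions belong to the area of learning-augmented algorithms. Building on Dinitz et al.~\cite{DILMV21}, Polak and Zub~\cite{PZ22} showed that a predicted flow at $\ell_1$ distance $\eta$ from an optimal one can be repaired in $O(m\eta)$ time, where $m$ is the number of edges. They noted that, in theory, the almost-linear time algorithm of Chen et al.~\cite{CKLPPS22} leaves little room for this bound. There is even less room today, as Wice~\cite{Wice26} has given a near-linear time algorithm. If an algorithm looks at every edge, predictions can now save it only polylogarithmic factors.

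We show that preprocessing the prediction removes the polynomial dependence on $m$. An obvious obstacle is the volatility of primal solutions, discussed in both~\cite{DILMV21} and~\cite{PZ22}. If the network is a path and its bottleneck loses one unit of capacity, then the flow changes on all $m$ edges, and it cannot even be written down quickly. One can still hope to look it up, edge by edge. The difficulty is then consistency: there may be exponentially many maximum flows, and all the answers must come from the same one. Our main result provides this kind of access.

\subsection{Our results}

We begin with the model and the error measures.

\begin{definition}
Let $G=(V,E)$ be a directed graph with $m$ edges, no loops and no isolated vertices, and let $s,t\in V$ be distinct. A \emph{flow} is a function $f:E\to\Z_{\geqslant 0}$ with equal inflow and outflow at each vertex other than $s$ and $t$. Its \emph{value} $\val(f)$ is the net outflow of $s$. It is \emph{feasible} for capacities $c\in\Z_{\geqslant 0}^E$ if $f\leqslant c$.

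A \emph{prediction} is a vector $\hat c\in\Z_{\geqslant 0}^E$ together with a maximum flow $\hat f$ for capacities $\hat c$. For actual capacities $c\neq\hat c$, let $k$ be the number of edges with $c(e)\neq\hat c(e)$, and let
\[
\Delta=\|c-\hat c\|_1,\qquad \eta=\min_{f^*}\|f^*-\hat f\|_1,\qquad D=\min\{\Delta,\;k(\eta+1)\},
\]
where $f^*$ ranges over the maximum flows for $c$.
\end{definition}

Thus $D$ is small if the capacities are nearly right. It is also small if a few of them are arbitrarily wrong but the flow is nearly right. We work on a word RAM with $\Omega(\log m)$-bit words, in which a capacity fits in a word. We write $\Ot$ to hide factors polylogarithmic in the size of the graph, and $\omega<2.38$ for a feasible exponent of matrix multiplication. Section~\ref{sec:main} proves our main theorem.

\begin{restatable}{theorem}{thmmain}
\label{thm:main}
Given $G$, $s$, $t$, a prediction $(\hat c,\hat f)$, and an integer $1\leqslant K\leqslant m$, one can build in polynomial time a randomized data structure of size $\Ot(m^2K^4)$ with the following property. Let $c$ be capacities with $D\leqslant K$, chosen independently of the random bits, and given as the list of the $k$ mispredicted edges with their actual capacities. Then, with high probability,
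\begin{enumerate}[label=(\alph*),nosep]
\item the maximum flow value for $c$ is returned in time $\Ot(D^{\omega})$;
\item there is a maximum flow $f$ for $c$ such that, for every requested edge $e$, the number $f(e)$ is returned in time $\Ot(D^{\omega+2})$;
\item if also $\eta\leqslant K$, then the nonzero entries of $f^*-\hat f$, for a maximum flow $f^*$ with $\|f^*-\hat f\|_1=\eta$, are listed in time $\Ot((D+\eta)^{\omega+2})$.
\end{enumerate}
\end{restatable}

Queries do not need to know $D$ or $\eta$, and they keep no memory of earlier queries. For $K=m$ the bounds on $D$ and $\eta$ can be dropped: the structure notices when its limits are exceeded, and then there is enough time to solve the instance from scratch in $\Ot(m^2)$ time~\cite{Orlin93}. At the price of more space, instances may also depend on earlier answers (Section~\ref{sec:adaptive}). If an instance arrives in full, one pass over it finds the mispredicted edges. Part~(c), with $K\geqslant m^{1/5}$, then takes $O(m)$ time in total whenever $D+\eta\leqslant m^{1/5}$.

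Parts (a) and (c) follow from a reduction and largely standard algebraic tools. The main contribution is part (b). For routing in an acyclic graph there is a natural approach: split a topological order in the middle, decide which edges carry flow across, and recurse into the half of interest. This works because $\kappa$ units of flow cross the split at most $\kappa$ times. Residual graphs have cycles, however, and a single path may cross a split many times. In Section~\ref{sec:order} we prove that every directed graph has an order nearly as good as a topological one.

\begin{restatable}{theorem}{thmorder}
\label{thm:order}
Let $H$ be a directed multigraph with unit capacities and with at most $N$ vertices and edges in total. Its vertices can be ordered so that the following holds. If an integral single-commodity demand with total supply $\kappa$ can be routed in $H$, then it has an integral routing that respects the capacities and uses $O(\kappa\log^2N)$ edges between any prefix of the order and the remaining vertices. An order with the bound $O(\kappa\log^3N)$ can be found in polynomial time.
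\end{restatable}

Finally, a prediction has to come from somewhere. Our bounds in (a) and (b) are at most powers of $\Delta$, up to logarithmic factors, so it suffices to learn the capacities. In Section~\ref{sec:learning} we observe that a known selection rule does this with a number of samples independent of the network.

\begin{restatable}{theorem}{thmlearning}
\label{thm:learning}
Let $\mathcal D$ be a distribution over $\Z_{\geqslant0}^E$ and let $0<\beta<1$. From $n=\lceil 8\ln(1/\beta)\rceil$ independent samples one can select, in $O(n^2m)$ time, a sample $\hat c$ such that, with probability at least $1-\beta$, for all $p\geqslant1$ and all $c'\in\Z_{\geqslant0}^E$,
\[
\mathbb E_{c\sim\mathcal D}\|c-\hat c\|_1^p\leqslant 21^p\cdot\mathbb E_{c\sim\mathcal D}\|c-c'\|_1^p .
\]
\end{restatable}

Polak and Zub ask which distributions admit a good prediction. For edge-by-edge access, these theorems give a sufficient condition that does not involve the graph: it is enough that the capacities are concentrated in $\ell_1$.

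\subsection{Related work}

\paragraph{Maximum flow with predictions.}
Besides~\cite{PZ22}, warm starts have been analysed for Ford--Fulkerson by Davies et al.~\cite{DMVW23} and for push-relabel by Davies, Vassilvitskii, and Wang~\cite{DVW24}. These algorithms need only a predicted flow and no preprocessing, and they take at least linear time. Sakaue and Oki~\cite{SO23} point out that learning to be close to a fixed optimal solution differs from learning to be close to the nearest one. The error $\Delta$ involves no choice of an optimal solution, so this issue does not arise in Theorem~\ref{thm:learning}.

\paragraph{Sensitivity oracles.}
Theorem~\ref{thm:main} can be read as a sensitivity oracle, and the closest earlier results come from that area. Ahi et al.~\cite{ACPPS25} ask for a compact structure that updates a maximum flow after edge failures. For unit capacities, they report the flow on a given edge in constant time after one failure, and they list all changes in $O(|V|)$ time after two. For more failures they give oracles for minimum cuts. Choudhary, Kumar, and Saggi~\cite{CKS26} report the maximum flow \emph{value} after $k$ edge updates in $\Ot(k^{3\omega})$ time, and also treat minimum cuts. Part (a) lowers this exponent to $\omega$. We know of no earlier polynomial-size oracle that gives access to the flow itself in $\poly(k,\log m)$ time after $k$ failures. The structures of~\cite{ACPPS25,CKS26} are smaller than ours.

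The algebra that we use is well established. Disjoint paths are read off an inverse matrix by Sankowski~\cite{San07} and by Cheung, Lau, and Leung~\cite{CLL13}. Van den Brand and Saranurak~\cite{BS19} handle a batch of changes through a small submatrix of a stored polynomial matrix. Finding a witness by subsampling is also standard, see, e.g.,~\cite{Sei95}.

\paragraph{Expander hierarchies.}
Our order comes from a directed expander hierarchy. Bernstein et al.~\cite{BBST24} used such hierarchies to treat general graphs like acyclic ones in maximum flow computation; see also the DAG projections of Haeupler, Jiang, and Saranurak~\cite{HJS26}. Those arguments reroute flow inside expanders, which causes congestion and gives approximate statements. Exact flows are then obtained by repeating the process in new residual graphs. We cannot do that, because our hierarchy is fixed before the instance is known.

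Our construction of the hierarchy (Lemma~\ref{lem:separator}) follows Long, Pettie, and Saranurak~\cite{LPS25} and its directed version by Hoppenworth, Saranurak, and Wang~\cite{HSW25}. The new part is the analysis in Lemmas~\ref{lem:split} and~\ref{lem:key}. It uses minimum cost flow duality in place of rerouting, so it causes no congestion. Moreover, the losses at different levels add up rather than multiply.

\section{Warm-starting without reading the network}
\label{sec:main}

\thmmain*

We will express a change of capacities as a demand to be routed in a fixed graph. From now on $H=(U,A)$ is a directed multigraph without loops, and $N\geqslant|U|+|A|$. We write $\delta^+(S)$ and $\delta^-(S)$ for the sets of edges leaving and entering $S\subseteq U$. A \emph{demand} is a function $b:U\to\Z$ that sums to zero, stored as the list of its nonzero entries. Its \emph{size} is $|b|=\|b\|_1/2$. For $R\subseteq A$, let $\partial R(v)$ be the out-degree minus the in-degree of $v$ in $R$. We call $R$ a \emph{routing} of $b$ if $\partial R=b$. In that case
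\begin{equation}
\label{eq:cut}
b(S):=\sum_{v\in S}b(v)=|R\cap\delta^+(S)|-|R\cap\delta^-(S)|\qquad\text{for all }S\subseteq U.
\end{equation}
For $Y\subseteq A$, a routing $R$ of $b$ is \emph{$Y$-optimal} if it minimizes $|R\cap Y|$. We then call $R\cap Y$ an \emph{optimal trace} of $b$ on $Y$.

We rely on two data structures, built in Sections~\ref{sec:trace} and~\ref{sec:order}, respectively. In both, $L\leqslant\poly(N)$ is a positive integer, all random bits are drawn during the construction, and $b$ is independent of them. High probability means $1-N^{-C}$ for any desired constant $C$.

\begin{restatable}{lemma}{lemtrace}
\label{lem:trace}
Given $H$, $Y\subseteq A$, and $L$, one can build in polynomial time a structure of size $\Ot(L^2(|A|+L|U|)^2)$ such that, for a demand $b$, with high probability,
\begin{enumerate}[label=(\roman*),nosep]
\item if $b$ has an optimal trace on $Y$ of size $\ell$, and $|b|+\ell\leqslant L$, then such a trace is returned in time $\Ot((|b|+\ell+1)^{\omega+2})$;
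\item if $Y=\emptyset$ and $|b|\leqslant L$, then the existence of a routing is decided in time $\Ot((|b|+1)^{\omega})$.
\end{enumerate}
\end{restatable}

\begin{lemma}
\label{lem:local}
Given $H$ and $L$, one can build in polynomial time a structure of size $\Ot(L^2(|A|+L|U|)^2)$ with the following property. For a routable demand $b$ with $|b|\leqslant L$, with high probability there is a routing $R$ of $b$ such that, given $b$ and any vertex $v$, the structure lists the edges of $R$ incident to $v$ in time $\Ot((|b|+1)^{\omega+2})$.
\end{lemma}

These lemmas concern unit capacities, so we need to know that large capacities can be truncated. Let $\nu=\sum_{e}\max\{\hat f(e)-c(e),0\}$.

\begin{lemma}
\label{lem:proximity}
Let $f$ be closest to $\hat f$ in $\ell_1$ among the flows that are feasible for $c$ and have value $\val(\hat f)+\gamma$. Then $\|f-\hat f\|_\infty\leqslant\nu+|\gamma|$.
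\end{lemma}

\begin{proof}
Reverse the edges on which $f-\hat f$ is negative, and decompose this difference into simple cycles and $|\gamma|$ simple paths between $s$ and $t$, each carrying one unit (see, e.g.,~\cite{AMO93}). Subtracting one of the cycles from $f$ gives a flow of the same value that lies coordinate-wise between $f$ and $\hat f$. It is closer to $\hat f$, so it must be infeasible. Hence every cycle contains an edge with $f(e)=c(e)<\hat f(e)$. Such an edge lies on at most $\hat f(e)-c(e)$ cycles, so there are at most $\nu$ cycles. Each path or cycle changes the flow on an edge by at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first translate the instance into a demand, then find the optimal value, and then the flow.

\paragraph{First step: from capacities to demands.}
For a positive integer $r$, let $\hat g(e)=\min\{r,\hat c(e)-\hat f(e)\}$. The graph $H_r$ has the vertices of $G$ and a new vertex $\bar e$ for each $e=(u,v)\in E$. This vertex is joined to $u$ and $v$ by parallel edges:
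\[
\begin{array}{ll}
r\text{ copies of }(u,\bar e),&\quad \min\{r,\hat f(e)\}\text{ copies of }(\bar e,u),\\[2pt]
2r\text{ copies of }(v,\bar e),&\quad \hat g(e)\text{ copies of }(\bar e,v).
\end{array}
\]
Let $Y_r$ consist of the edges in the first row, over all $e\in E$. Note that $H_r$ depends only on the prediction. For every power of two $r\leqslant8K$ we build three structures for $H_r$, all with $L=16K$: the one of Lemma~\ref{lem:local}, and those of Lemma~\ref{lem:trace} for $Y=\emptyset$ and for $Y=Y_r$.

Given $c$ and an integer $\gamma$, let $r$ be the least power of two with $r\geqslant\max\{1,\nu+|\gamma|\}$. Put $g(e)=\min\{r,c(e)-\hat f(e)\}$ and $d(e)=g(e)-\hat g(e)$. Since $g(e)\geqslant-\nu\geqslant-r$, we have $d(e)\leqslant r$ and $|d(e)|\leqslant\min\{|c(e)-\hat c(e)|,2r\}$. Define
\[
b_\gamma=\gamma\,(\one_s-\one_t)+\sum_{e=(u,v)\in E}d(e)\,(\one_v-\one_{\bar e}).
\]
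Only mispredicted edges contribute to $\nu$ and to the sum, so $b_\gamma$ can be computed in $\Ot(k)$ time.

Consider a routing of $b_\gamma$ in $H_r$, and let $\alpha(e)$ be its net flow from $u$ to $\bar e$. The edges of $Y_r$ allow exactly the values $-\min\{r,\hat f(e)\}\leqslant\alpha(e)\leqslant r$. The demand at $\bar e$ forces the net flow from $v$ to $\bar e$ to be $d(e)-\alpha(e)$. This is never more than $2r$, and it is at least $-\hat g(e)$ exactly when $\alpha(e)\leqslant g(e)$. At the vertices of $G$ the terms $d(e)$ cancel, and the demands say that $\alpha$ has net outflow $\gamma$ at $s$, $-\gamma$ at $t$, and zero elsewhere.

Therefore the functions $\hat f+\alpha$ obtained from routings are exactly the feasible flows for $c$ of value $\val(\hat f)+\gamma$ within $\ell_\infty$ distance $r$ of $\hat f$. By Lemma~\ref{lem:proximity}, $b_\gamma$ is routable if and only if some feasible flow has this value.

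\paragraph{Second step: the value.}
Let $\val(\hat f)+\gamma^*$ be the maximum flow value for $c$. We can test whether $\gamma\leqslant\gamma^*$ as follows. If $\val(\hat f)+\gamma<0$, the answer is yes. Otherwise it is yes exactly when $b_\gamma$ is routable, which Lemma~\ref{lem:trace}(ii) decides. Exponential search from zero, followed by binary search, finds $\gamma^*$ with $O(\log(|\gamma^*|+2))$ tests, all with $|\gamma|\leqslant2|\gamma^*|+1$.

\paragraph{Third step: the flow.}
For part (b), let $f=\hat f+\alpha$ be the maximum flow that corresponds to the routing of $b_{\gamma^*}$ from Lemma~\ref{lem:local}. One query at the vertex $\bar e$ reveals $\alpha(e)$, and hence $f(e)$.

For part (c), we find an optimal trace of $b_{\gamma^*}$ on $Y_r$. It contains no two opposite edges, so it determines $\alpha$ and has size $\|\alpha\|_1$. By Lemma~\ref{lem:proximity}, a maximum flow closest to $\hat f$ is represented in $H_r$, so this size equals $\eta$.

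\paragraph{Running time and space analysis.}
Let $\lambda=\min\{\Delta,\eta\}$, and note that $\lambda\leqslant D$ and $1\leqslant k\leqslant D$. We have $\nu\leqslant\Delta$ because $\hat f\leqslant\hat c$, and $\nu\leqslant\eta$ because $f^*\leqslant c$. Clearly $|\gamma^*|\leqslant\eta$. Also $|\gamma^*|\leqslant\Delta$, because the capacity of each cut changes by at most $\Delta$. Thus every test has $\nu+|\gamma|\leqslant3\lambda+1$, and so
\[
r\leqslant6\lambda+2\leqslant8D,\qquad |b_\gamma|\leqslant|\gamma|+\min\{\Delta,2kr\}\leqslant15D.
\]
Hence all calls stay within the limits of the structures, and the running times follow from Lemmas~\ref{lem:trace} and~\ref{lem:local}. Each of the $O(\log(2K))$ graphs $H_r$ has $O(m)$ vertices and $O(mK)$ edges, which gives total size $\Ot(m^2K^4)$.
\end{proof}

\section{Routing with few crossings}
\label{sec:order}

\thmorder*

We prove this theorem together with Lemma~\ref{lem:local}. Both use a recursive decomposition of $H$, based on edge sets that break the graph into small strongly connected components and that no small cut can split evenly. For $X\subseteq A$ and $S\subseteq U$, let $w_X(S)$ be the number of edges of $X$ with tail in $S$.

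\begin{lemma}[cf.~\cite{LPS25,HSW25}]
\label{lem:separator}
If $|U|\geqslant2$, then for $\phi=1$ there is a set $X\subseteq A$ such that
\begin{enumerate}[label=(\roman*),nosep]
\item every strongly connected component of $H-X$ has at most $|U|/2$ vertices;
\item $|\delta^+(S)|\geqslant\phi\cdot\min\{w_X(S),w_X(U\setminus S)\}$ for every $S\subseteq U$.
\end{enumerate}
For some $\phi\leqslant1$ with $\phi=\Omega(1/\log N)$, such a set can be found in polynomial time.
\end{lemma}

\begin{proof}
Start with $X=A$, which satisfies (i). Suppose that some $S$ violates (ii) for $\phi=1$. Let $B$ be whichever of $S$ and $U\setminus S$ has at most $|U|/2$ vertices. Remove from $X$ the edges with tail in $B$, and then add $\delta^+(S)$. This makes $X$ smaller. No edge outside the new $X$ leaves $S$, so each new component lies within $B$ or within $U\setminus B$. Nothing has changed inside $U\setminus B$, so (i) still holds. After at most $|A|$ such steps (ii) holds too.

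Leighton and Rao~\cite{LR99} give a polynomial-time $O(\log N)$-approximation for the directed sparsest cut problem with vertex weights $w$, that is, for minimizing $|\delta^+(S)|/(w(S)\,w(U\setminus S))$. The denominator is within a factor of two of $w(U)\cdot\min\{w(S),w(U\setminus S)\}$. We use their algorithm to look for $S$. When the set it returns is not a violating one, (ii) holds with $\phi=\Omega(1/\log N)$.
\end{proof}

\paragraph{The decomposition tree.}
Each node $x$ of the tree holds a graph $H_x=(U_x,A_x)$ and a set $Y_x\subseteq A_x$. The root holds $H$. A node with one vertex is a leaf. The other nodes are of two kinds.
\begin{itemize}
\item If $H_x$ is strongly connected, then $x$ is a \emph{separator node}. The set $Y_x$ is given by Lemma~\ref{lem:separator} applied to $H_x$, and the only child holds $H_x-Y_x$.
\item Otherwise $x$ is a \emph{split node}. Sort the $q\geqslant2$ strongly connected components of $H_x$ topologically. Let $U_1$ be the union of the first $\lceil q/2\rceil$ of them, and $U_2$ the union of the rest. No edge goes from $U_2$ to $U_1$. The set $Y_x$ consists of the edges from $U_1$ to $U_2$, and the two children hold $H_x[U_1]$ and $H_x[U_2]$.
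\end{itemize}
Every edge of $H$ belongs to exactly one set $Y_x$. A root-to-leaf path has $O(\log N)$ split nodes in a row, and the number of vertices at least halves from one separator node to the next. Hence the path has at most $\log_2N$ separator nodes and $O(\log^2N)$ nodes in total.

\paragraph{The descent.}
Give the root a routable demand $b$. A node $x$ with demand $b_x$ chooses an \emph{arbitrary} optimal trace $T_x$ of $b_x$ on $Y_x$ in $H_x$. It passes to each child the restriction of $b_x-\partial T_x$ to that child's vertices. These demands are routable, since $T_x$ extends to a routing. By induction from the leaves, the union of all the sets $T_x$ is a routing of $b$.

We want to show that all $b_x$ and $T_x$ are small. Bounding $|T_x|$ in terms of $|b_x|$ would not be enough, since a polylogarithmic loss would be multiplied over $\log N$ separator nodes. We use another measure of a demand, which never increases.

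\begin{definition}
A \emph{ranking} is a function $\rho:U\to\Z$. An edge $(u,v)$ goes \emph{up} if $\rho(u)<\rho(v)$ and \emph{down} if $\rho(u)>\rho(v)$. The ranking is \emph{tight} for $b$ if some routing of $b$ contains all edges that go up and no edge that goes down. A set $S$ is \emph{low} if $\rho(u)\leqslant\rho(v)$ for all $u\in S$ and $v\notin S$. A demand $b$ has \emph{width at most $\kappa$} if it has a tight ranking with $b(S)\leqslant\kappa$ for all low sets $S$.
\end{definition}

A constant ranking shows that a routable demand $b$ has width at most $|b|$. Also, if $\rho$ is tight, then \emph{every} routing of $b$ contains all edges that go up and none that go down. Indeed, each set $S=\{v\mid\rho(v)\leqslant j\}$ has $b(S)=|\delta^+(S)|$, so by~\eqref{eq:cut} every routing contains $\delta^+(S)$ and avoids $\delta^-(S)$.

In the next two lemmas we look at a single node and drop the subscript $x$.

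\begin{lemma}
\label{lem:split}
Suppose that the demand $b$ of a split node has width at most $\kappa$. Then $|T|\leqslant|b|$, and the demands $b_1,b_2$ of its children have size at most $|b|$ and width at most $\kappa$.
\end{lemma}

\begin{proof}
By~\eqref{eq:cut}, $|T|=b(U_1)\leqslant|b|$. We have $b_1\leqslant b$ on $U_1$ and $b_2\geqslant b$ on $U_2$. The size of a demand equals both its total supply and its total deficit, so $|b_1|,|b_2|\leqslant|b|$.

Let $\rho$ certify the width of $b$. Let $R$ be a routing with trace $T$, and let $R_i$ be its part inside $U_i$. The routing $R_i$ shows that the restriction of $\rho$ to $U_i$ is tight for $b_i$. Take a nonempty $S\subseteq U_i$ that is low for this restriction, and let $j$ be the largest rank in $S$. Extend $S$ to a low subset of $U$ by setting
\[
S'=\begin{cases}S\cup\{v\in U_2\mid\rho(v)<j\}&\text{if }i=1,\\ S\cup\{v\in U_1\mid\rho(v)\leqslant j\}&\text{if }i=2.\end{cases}
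\]
Consider an edge of $R$ that enters $S'$. It does not go down, so both its ends have rank $j$. If $i=1$, its head is therefore in $U_1$, and so is its tail. If $i=2$, its tail is in $U_2$, and so is its head. In both cases it is an edge of $R_i$ that enters $S$. On the other hand, every edge of $R_i$ that leaves $S$ also leaves $S'$. By~\eqref{eq:cut}, $b_i(S)\leqslant b(S')\leqslant\kappa$.
\end{proof}

\begin{lemma}
\label{lem:key}
Suppose that the demand $b$ of a separator node has width at most $\kappa$, where $\kappa\geqslant1$. Then $|T|=O(\kappa\phi^{-1}\log N)$, and the demand $b'$ of its child has size at most $|b|+|T|$ and width at most $\kappa$.
\end{lemma}

\begin{proof}
The bound on $|b'|$ is immediate. Let $\rho$ certify the width of $b$, and let $R$ be a $Y$-optimal routing with $R\cap Y=T$. It is a minimum cost flow for the costs $\chi(e)=1$ on $Y$ and $\chi(e)=0$ elsewhere. Its residual graph has no negative cycle, so shortest path distances give a potential $\pi:U\to\Z$ such that, for each edge $e=(u,v)$,
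\[
\pi(v)-\pi(u)\geqslant\chi(e)\ \text{ if }e\in R,\qquad \pi(v)-\pi(u)\leqslant\chi(e)\ \text{ if }e\notin R.
\]
Sort the distinct pairs $(\rho(v),\pi(v))$ lexicographically, and let $\sigma(v)\in\{1,\ldots,q\}$ be the position of the pair of $v$. Every set that is low for $\sigma$ is low for $\rho$. The ranking $\sigma$ has two further properties.
\begin{enumerate}[label=(\Alph*)]
\item No edge of $R$ goes down, and every edge of $T$ goes up. This is because neither $\rho$ nor $\pi$ decreases along $R$, and $\pi$ increases along $T$.
\item An edge $(u,v)\notin R$ that goes up belongs to $Y$ and has $\sigma(v)=\sigma(u)+1$. Indeed, $\rho$ is tight, so this edge does not increase $\rho$. Hence $\rho(u)=\rho(v)$ and $\pi(v)>\pi(u)$, which forces $\chi(u,v)=1$ and $\pi(v)=\pi(u)+1$.
\end{enumerate}

\paragraph{Width.}
The set $R\setminus T$ is a routing of $b'$ in $H-Y$. By (A) and (B), it shows that $\sigma$ is tight for $b'$. If $S$ is low for $\sigma$, then by (A) no edge of $T$ enters $S$. Therefore $b'(S)\leqslant b(S)\leqslant\kappa$.

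\paragraph{Size of the trace.}
Let $S_j=\{v\mid\sigma(v)\leqslant j\}$ and $w_j=w_Y(S_j)$, so that $w_0=0$ and $w_q=|Y|$. No edge of $R$ enters $S_j$, so exactly $b(S_j)\leqslant\kappa$ edges of $R$ leave it. By (B), every other edge leaving $S_j$ is an edge of $Y$ whose tail has rank $j$. Lemma~\ref{lem:separator}(ii) now gives
\[
\phi\cdot\min\{w_j,|Y|-w_j\}\leqslant|\delta^+(S_j)|\leqslant\kappa+w_j-w_{j-1}.
\]
Let $\tau=2\kappa/\phi$, and call $j$ \emph{central} if $\min\{w_j,|Y|-w_j\}\geqslant\tau$. For central $j$ we get $w_j-w_{j-1}\geqslant\frac\phi2\min\{w_j,|Y|-w_j\}$, and hence
\begin{align*}
w_j&\geqslant(1+\phi/2)\,w_{j-1}&&\text{if }w_j\leqslant|Y|/2,\\
|Y|-w_{j-1}&\geqslant(1+\phi/2)\,(|Y|-w_j)&&\text{otherwise.}
\end{align*}
The central ranks form an interval, on which both $w_j$ and $|Y|-w_j$ lie in $[1,N]$. So there are $O(\phi^{-1}\log N)$ of them.

We count the edges of $T$ by the rank $j$ of their tail. The ranks with $w_j<\tau$ contribute fewer than $\tau$ edges in total, and so do the ranks with $|Y|-w_{j-1}<\tau$. The remaining ranks form an interval, and all of them except possibly the last are central. Each contributes at most $\kappa$ edges, because by (A) these edges leave $S_j$. Altogether $|T|\leqslant2\tau+\kappa\cdot O(\phi^{-1}\log N)$.
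\end{proof}

Let the demand at the root have size at most $\kappa$, where $\kappa\geqslant1$. By induction every $b_x$ has width at most $\kappa$, whichever optimal traces are chosen. Thus $|T_x|=O(\kappa\phi^{-1}\log N)$ at all separator nodes. Demands grow only at these nodes, so
\begin{equation}
\label{eq:small}
|b_x|+|T_x|=O(\kappa\phi^{-1}\log^2N)\qquad\text{for every node }x.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Loops can be ignored. Order the vertices as the leaves of the tree, with $U_1$ before $U_2$ at each split node. Then each $U_x$ is an interval. Let $R$ be a routing produced by the descent, and let $S$ be a nonempty prefix. The edges of $Y_x$ at split nodes point forward, so an edge of $R$ entering $S$ belongs to $T_x$ for a separator node $x$. The interval $U_x$ then contains the last vertex of $S$, so all such nodes lie on one root-to-leaf path. Hence $O(\kappa\phi^{-1}\log^2N)$ edges of $R$ enter $S$. By~\eqref{eq:cut}, at most $\kappa$ more than that leave it. The two values of $\phi$ in Lemma~\ref{lem:separator} give the two claims.
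\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Build the tree with $\phi=\Omega(1/\log N)$, and number the vertices in leaf order. At each inner node $x$, build the structure of Lemma~\ref{lem:trace} for $H_x$ and $Y_x$, with independent random bits and with limit $\Theta(L\log^3N)$, large enough for~\eqref{eq:small}. Nodes of equal depth hold disjoint graphs, and the depth is $O(\log^2N)$, so the total size is as claimed.

Consider the descent in which each $T_x$ is the answer of the structure at $x$. It is determined by $b$ and the stored bits. The demand $b_x$ depends only on the bits of the proper ancestors of $x$. So, by a union bound, with high probability all the answers are optimal traces, and their union $R$ is a routing of $b$.

A query at $v$ carries out this descent only along the path from the root to the leaf $v$. Every edge incident to $v$ belongs to $Y_x$ for a node $x$ on this path, so we find all such edges of $R$. By~\eqref{eq:small}, each of the $O(\log^2N)$ nodes takes $\Ot((|b|+1)^{\omega+2})$ time.
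\end{proof}

\section{Finding an optimal trace}
\label{sec:trace}

\lemtrace*

\begin{proof}
We encode routings in minors of one matrix, evaluate these minors through a stored inverse, and extract the trace one edge at a time.

\paragraph{First step: routings as minors.}
Attach to each vertex $v$ two groups of $L$ dangling edges: \emph{source ports}, which enter $v$ and have no tail, and \emph{sink ports}, which leave $v$ and have no head. Let $I$ consist of all edges and ports, so $|I|=|A|+2L|U|$. Define an $I\times I$ matrix $W$, using indeterminates $z$ and $a_{ij}$. Its diagonal entries are $1$. If $i$ enters the vertex that $j$ leaves, then $W_{ij}=a_{ij}z$ when $i\in Y$, and $W_{ij}=a_{ij}$ otherwise. All other entries are zero.

Let $b$ be a demand with $|b|\leqslant L$, and let $F\subseteq A$. Let $P$ consist of the first $b(v)$ source ports at each $v$ with $b(v)>0$. Let $Q$ consist of the first $-b(v)$ sink ports at each $v$ with $b(v)<0$. Denote by $\mu(b,F)$ the determinant of $W$ after deleting the rows $Q\cup F$ and the columns $P\cup F$.

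A nonzero term of this determinant is a bijection from the remaining rows to the remaining columns. The column of a source port and the row of a sink port are zero off the diagonal, so the bijection fixes all ports outside $P\cup Q$. Let $R\subseteq A\setminus F$ be the set of edges that it does not fix. At each vertex $v$, it matches the elements of $R\cup P$ entering $v$ with the elements of $R\cup Q$ leaving $v$. Hence $\partial R=b$. Conversely, every routing that avoids $F$ arises from at least one such bijection. Different bijections use different sets of variables $a_{ij}$, so nothing cancels, and
\[
\mu(b,F)=\sum_{R\subseteq A\setminus F,\ \partial R=b}z^{|R\cap Y|}\,p_R(a),
\]
where the polynomials $p_R$ are nonzero and share no monomials.

For $Z\subseteq Y$, let $W_Z$ be $W$ with the off-diagonal entries in the rows of $Z$ set to zero. The corresponding minor $\mu_Z(b,F)$ is the same sum, restricted to routings disjoint from $Z$.

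\paragraph{Second step: evaluating the minors.}
Substitute for the $a_{ij}$ independent random elements of a prime field whose size is a large enough polynomial in $N$. At $z=0$ all the matrices $W_Z$ coincide, and their determinant is a polynomial in $a$ with constant term $1$. By the Schwartz--Zippel lemma~\cite{Sch80}, with high probability it stays nonzero, and then each $W_Z$ is invertible over power series in $z$. We store $W_Z^{-1}$ and $\det W_Z$ modulo $z^{L+1}$, for $Z=\emptyset$ and for the sets $Z$ described below. Jacobi's complementary minor identity states that
\[
\mu_Z(b,F)=\pm\det W_Z\cdot\det\big(W_Z^{-1}[P\cup F,\,Q\cup F]\big),
\]
with a sign that does not depend on $Z$. The last matrix has order $n=|b|+|F|$.

The determinant of a nonsingular $n\times n$ polynomial matrix of degree $h+1$ can be computed with $\Ot(n^\omega(h+1))$ field operations~\cite{LNZ17}. We reduce our matrix modulo $z^{h+1}$ and add $z^{h+1}$ to its diagonal, which makes it nonsingular. This gives $\mu_Z(b,F)$ modulo $z^{h+1}$, for any $h\leqslant L$, in time $\Ot((n+1)^\omega(h+1))$. Part (ii) is the case $h=0$ and $F=Z=\emptyset$.

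\paragraph{Third step: extracting the edges.}
The number $\ell$ is the least degree of $z$ in $\mu(b,\emptyset)$, and we find it by doubling $h$. If no term of degree at most $L-|b|$ appears, we report that the limit is exceeded. Otherwise we run $\ell$ rounds. We maintain a set $F$, initially empty, that is contained in some optimal trace, and each round adds one edge to it.

At the start of a round let $b'=b-\partial F$, and note that $|b'|\leqslant|b|+\ell\leqslant L$. The routings of $b'$ that avoid $F$ and use $\ell-|F|$ edges of $Y$ are exactly the sets $R\setminus F$, where $R\supseteq F$ is a $Y$-optimal routing of $b$. Let $C\neq\emptyset$ be the set of edges of $Y$ that occur in these sets $R\setminus F$. Any element of $C$ may be added to $F$. By the first step,
\begin{equation}
\label{eq:test}
Z\cap C\neq\emptyset\iff\text{the coefficient of }z^{\ell-|F|}\text{ in }\mu(b',F)-\mu_Z(b',F)\text{ is nonzero.}
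\end{equation}

For each of the $L$ possible rounds, and each $j\in\{0,\ldots,\lceil\log_2N\rceil+1\}$, we draw in advance $\Theta(\log N)$ subsets of $Y$, including each edge independently with probability $2^{-j}$. For $2^j$ within a constant factor of $2|C|$, such a subset meets $C$ in exactly one edge with constant probability. So with high probability some subset of the round does.

Give the edges distinct binary names of length $O(\log N)$. For each drawn subset and each bit position, split the subset in two according to that bit. The resulting parts are the stored sets $Z$. A drawn subset meets $C$ in exactly one edge if and only if, for every position, exactly one of its two parts meets $C$. In that case the outcomes of the tests~\eqref{eq:test} spell the name of this edge.

\paragraph{Running time and correctness analysis.}
Consider the run in which all zero tests are made on polynomials in $a$. In this run the set $C$ of a round is independent of the subsets drawn for that round, so with high probability every round succeeds. The run does not depend on the substituted values, and it tests polynomially many polynomials of degree at most $|I|$. By the Schwartz--Zippel lemma, the actual run agrees with it with high probability.

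There are $\ell$ rounds with $O(\log^3N)$ tests each, and a test takes $\Ot((|b|+\ell+1)^{\omega+1})$ time. We store $\Ot(L)$ matrices, each with $|I|^2$ entries of $L+1$ coefficients. All of them can be computed in polynomial time.
\end{proof}

\subsection{Alternative variant of the third step}
\label{sec:adaptive}

The random subsets influence which trace is returned, so the answers leak information about them. This can be avoided by using more space. Number the edges of $Y$ as $y_1,\ldots,y_{|Y|}$, and let the stored sets be the suffixes $Z_j=\{y_j,\ldots,y_{|Y|}\}$. In each round, binary search with~\eqref{eq:test} finds the largest $j$ such that $Z_j$ meets $C$, and then $y_j\in C$.

Now, as long as no zero test fails, all answers are determined by the input and the decomposition tree. Someone who chooses instances based on earlier answers thus produces, until the first failure, a sequence independent of the substituted values. By a union bound, Theorem~\ref{thm:main} holds for any fixed polynomial number of adaptively chosen instances. The query times are unchanged, and the size becomes $\Ot(m^3K^4)$.

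\section{Learning a good prediction}
\label{sec:learning}

\thmlearning*

\begin{proof}
We use a generalization of the median to metric spaces, see Hsu and Sabato~\cite{HS16}. For each sample, compute the radius of the smallest $\ell_1$ ball around it that contains more than half of the samples. Let $\hat c$ be a sample with the least radius.

For $c'\in\Z_{\geqslant0}^E$, let $r(c')$ be the least integer $r$ with $\Pr[\|c-c'\|_1\leqslant r]\geqslant3/4$. Let $c^\circ$ minimize this quantity, and let $B$ be the ball of radius $r(c^\circ)$ around it. By Hoeffding's inequality, with probability at least $1-e^{-n/8}\geqslant1-\beta$, more than half of the samples lie in $B$. Assume that they do.

Each sample in $B$ then has radius at most $2r(c^\circ)$, and hence so does $\hat c$. Two majorities share a sample, so $\|\hat c-c^\circ\|_1\leqslant3r(c^\circ)$. Two balls of probability at least $3/4$ intersect, so $\|c^\circ-c'\|_1\leqslant r(c^\circ)+r(c')$. Therefore $\|\hat c-c'\|_1\leqslant5r(c')$ for every $c'$.

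By minimality, $\|c-c'\|_1\geqslant r(c')$ with probability at least $1/4$. This gives
\[
r(c')\leqslant4\,\mathbb E\|c-c'\|_1\leqslant4\,\big(\mathbb E\|c-c'\|_1^p\big)^{1/p},
\]
and Minkowski's inequality yields $(\mathbb E\|c-\hat c\|_1^p)^{1/p}\leqslant(1+20)\,(\mathbb E\|c-c'\|_1^p)^{1/p}$.
\end{proof}

\section{Limitations and open problems}

\paragraph{The exponents.}
Our queries beat a computation from scratch only for errors up to a small power of $m$, and some superlinear dependence on the error seems necessary. View an $n\times n$ Boolean matrix $M$ as a bipartite graph with unit capacities. Join $s$ to its rows, and its columns to $t$, by edges of predicted capacity zero. Setting these capacities to Boolean vectors $u$ and $v$ gives $\Delta\leqslant2n$, and the maximum flow is positive exactly when $u^\top Mv\neq0$. So time $\Ot(\Delta^{2-\varepsilon})$ in part (a), after polynomial preprocessing, would refute the online matrix-vector conjecture~\cite{HKNS15}. We do not know the right exponent in part (b), nor whether part (c) can be made linear in $\eta$.

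\paragraph{Few but large errors.}
It is unlikely that $D$ can be replaced by $k$. Given $n$ vectors in $\{0,1\}^d$, create a vertex for each coordinate and each vector. Add a unit edge from each coordinate to the vectors that have a one there, and a unit edge from each vector to $t$. For a query vector, raise the capacity from $s$ to each of its nonzero coordinates from $0$ to $n$. Then $k\leqslant d$, and the flow value counts the vectors not orthogonal to the query. Apply this separately to groups of $n^{\varepsilon}$ vectors, for a small $\varepsilon>0$. Polynomial preprocessing and $\poly(k,\log m)$ query time would then solve the orthogonal vectors problem in $n^{2-\Omega(1)}\poly(d)$ time, refuting the randomized strong exponential time hypothesis~\cite{Wil05}.

\paragraph{Space.}
The structure is too large to be practical. Still, the factor $m^2$ is hard to avoid. Given a family of sets of total size $m$, direct unit edges from one copy of each set to its elements, and from its elements to a second copy. Opening one edge out of $s$ and one edge into $t$ tests whether two chosen sets intersect, with $\Delta=2$. Space $O(m^{2-\varepsilon})$ with polylogarithmic query time would thus refute the strong set disjointness conjecture~\cite{GKLP17}. We have made no effort to optimize the factor $K^4$.

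\paragraph{Costs.}
The flow of part (b) need not be close to $\hat f$, because the descent minimizes the use of separator edges and disregards lengths. For the same reason our proof does not extend to minimum cost flows. Whether they admit access in $\poly(\Delta,\log m)$ time per edge, after polynomial preprocessing, is the question we would most like to see answered.

\end{document}
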